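# Exactly Gaussian Residuals for Quasi-Likelihood Models With Bounded Responses: A Distribution-Free Hungarian Construction

Claude

*Autonomous unpublished manuscript*

A quasi-likelihood model specifies the mean and variance of each response and nothing more, so inference for smoothers in such models usually rests on limit theorems. In this article we show that bounded responses admit an exact Gaussian theory. We construct a single randomization, using only the residuals and a bound on their size, that turns Pearson residuals into exactly independent standard normal variables whenever the mean is correctly specified. If the variance is also correct, all partial sums are preserved to within $O(\log n)$, with an exponential tail. This is the optimal rate of Komlós, Major and Tusnády, attained without knowing the distribution. The result holds for martingale differences and for vectors of fixed dimension. A version of the construction that uses the conditional laws extends the Komlós–Major–Tusnády theorem to martingales with conditional exponential moments and, in the vector case, isotropic conditional covariances. Boundedness cannot be dropped from the exact distribution-free result. For a single covariate and a specified null curve, we obtain local polynomial quasi-score tests that search over locations and bandwidths and have exactly the nominal size, and we bound their power by that of the corresponding Gaussian tests.

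KEY WORDS: Bandwidth; Bartlett identities; exact test; local polynomial regression; martingale; Pearson residual; strong approximation; time inversion.

## 1. INTRODUCTION

Wedderburn (1974) observed that a generalized linear model can be fitted from the relation between mean and variance alone. Fan, Heckman and Wand (1995) carried this idea into local polynomial smoothing. Their case for doing without a likelihood is that the quasi-score obeys the first two Bartlett identities, and they proved that the resulting estimator is asymptotically normal at a given point along a given sequence of bandwidths.

Something appears to be lost in the exchange. With a full likelihood, the data can be converted into exactly independent standard normal residuals (Dunn and Smyth 1996). Any statistic can then be calibrated in finite samples, including one that searches over many locations and bandwidths. With two moments there is no distribution function to apply and no model from which to simulate. A bounded response can be rounded at random to a two-point variable with the same mean, which does give a known law (see Gossner and Schlag 2013). In general, however, rounding adds noise of the same order as the noise already present.

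In this article we show that for bounded responses the two identities suffice. The first identity yields residuals that are exactly independent and standard normal. The second guarantees that their partial sums stay within $O(\log n)$ of those of the Pearson residuals. A quasi-score based on about $nh$ observations fluctuates on the scale $(nh)^{1/2}$. The change is therefore negligible, at all locations at once, for all bandwidths with $nh\gg\log^2 n$.

The rate $\log n$ is that of the Hungarian construction of Komlós, Major and Tusnády (1975, 1976). Their theorem was extended to non-identical summands by Sakhanenko (1984) and to vectors by Einmahl (1989) and Zaitsev (1998). Chatterjee (2012) and Krishnapur (2020) gave other proofs for the simple random walk, and Ye and Austern (2025) gave computable error bounds. All of these couplings are built from the law of the summands, so an observer who does not know that law cannot produce the Gaussian variables. Grama and Nussbaum (1998), who used such a coupling for nonparametric generalized linear models, point out that it gives an existence theorem and not a recipe. Cai and Zhou (2009) give an explicit transformation for unknown, symmetric, identically distributed errors, whose output is approximately Gaussian.

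Our construction does not need independence. The standard tool for general martingales is the Skorokhod embedding (Strassen 1967), whose error is in general of order at least $n^{1/4}$ (Kiefer 1969). Better rates are known under mixing-type assumptions, as in Berkes, Liu and Wu (2014). We obtain the rate $\log n$ from conditional moment assumptions alone. To our knowledge this martingale theorem is new, and the distribution-free theorem is new even for independent, identically distributed variables.

The proof avoids dyadic quantile couplings and local limit theorems, but several of its ingredients are familiar. Products of factors linear in the data are the capital processes of Shafer and Vovk (2001). Repeated linear tilting of a measure is a localization scheme in the sense of Chen and Eldan (2022). Time inversion and Girsanov's theorem are classical (Revuz and Yor 1999). What we add is the choice of tilts, applied to a time-inverted Brownian motion, and the analysis of the resulting error.

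Section 2 sets out the model. Section 3 gives the construction and the coupling theorems. Section 4 treats local polynomial tests, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. QUASI-LIKELIHOOD RESIDUALS AND MARTINGALES

Let $Y_1,\dots,Y_n$, $n\ge2$, be responses at covariate values $X_1\le\dots\le X_n$, which we treat as fixed. Let $V$ be a known variance function and $g$ an increasing link. The Pearson residuals from a curve $\mu_0$ are

$$e_i=\{Y_i-\mu_0(X_i)\}/V(\mu_0(X_i))^{1/2}.$$

Perturb $g(\mu_0)$ near $x$ by a polynomial, and differentiate the kernel-weighted quasi-likelihood with respect to the coefficients. Apart from powers of $h$, this gives the local quasi-scores

$$\sum_{i=1}^n\Big(\frac{X_i-x}{h}\Big)^rK\Big(\frac{X_i-x}{h}\Big)\rho_0(X_i)^{1/2}e_i,\qquad r=0,\dots,p, \tag{2.1}$$

where $\rho_0=\{g'(\mu_0)^2V(\mu_0)\}^{-1}$. Such sums are controlled by partial sums. For any weights $w$ and numbers $u_i$, summation by parts gives

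$$\Big|\sum_i w_iu_i\Big|\le v(w)\max_{k\le n}\Big|\sum_{i\le k}u_i\Big|,\qquad v(w)=|w_n|+\sum_{i<n}|w_{i+1}-w_i|. \tag{2.2}$$

We study partial sums in the following more general setting. Let $(y_j,a_j)$, $j\le n$, be adapted to a filtration $(\mathcal F_j)$, with $y_j\in\mathbb R^d$ and $a_j\ge0$. Write $E_{j-1}$ for expectation given $\mathcal F_{j-1}$, and put

$$S_k=\sum_{j\le k}y_j,\qquad A_k=\sum_{j\le k}a_j.$$

We regard $a_j$ as the working variance of $y_j$ and $A_k$ as a clock. The first Bartlett identity is

$$E_{j-1}y_j=0,\qquad j=1,\dots,n. \tag{2.3}$$

To express the second, let $\bar a_j=E_{j-1}a_j$ and $b_j=\|E_{j-1}(y_jy_j^T)-\bar a_j\mathbf I\|$, in operator norm. The identity says that $b_j=0$. We allow it to hold approximately. For a scale $B>0$ and a constant $L\ge0$, the condition is

$$\sum_{j=1}^n b_j^2/\bar a_j\le B^2L\quad\text{almost surely}, \tag{2.4}$$

with $0/0=0$. In a correctly specified quasi-likelihood model we may take $y_j=e_j$, $a_j=1$ and $L=0$.

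## 3. A DISTRIBUTION-FREE HUNGARIAN CONSTRUCTION

### 3.1 Bounded Case

Suppose first that $|y_j|\le1$ and $a_j\le1$. Let $\mathbb W$ be Wiener measure on continuous paths $G:[0,\infty)\to\mathbb R^d$ with $G(0)=0$. Starting from $G_0=G$, define $G_1,\dots,G_n$ as follows. Let $\sigma_j$ be the smaller of 1 and the first time that $|G_{j-1}|$ reaches $1/4$, and set

$$\tilde G_j(\tau)=G_{j-1}(\tau)-\int_0^{\tau\wedge\sigma_j}\frac{y_j}{1+y_j^TG_{j-1}(u)}\,du, \tag{3.1}$$

$$G_j\Big(\frac{\tau}{1-a_j\tau}\Big)=\int_0^\tau\frac{d\tilde G_j(u)}{1-a_ju},\qquad 0\le\tau<1/a_j. \tag{3.2}$$

The last integral is defined path by path through integration by parts. Now draw $G$ from the measure whose density with respect to $\mathbb W$ is

$$\Lambda_n=\prod_{j=1}^n\{1+y_j^TG_{j-1}(\sigma_j)\}, \tag{3.3}$$

and output $W(t)=tG(1/t)$, with $W(0)=0$.

If instead $|y_j|\le B$ and $a_j\le B^2$, apply this to $(y_j/B,a_j/B^2)$ and output $BW(t/B^2)$. We call this randomization $\Pi_B$. It uses only $B$ and the observed values $(y_j,a_j)$.

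**Theorem 1.** *The randomization $\Pi_B$ is a Markov kernel; that is, (3.3) integrates to one for every input. Let $W$ be its output for an adapted sequence with $|y_j|\le B$ and $0\le a_j\le B^2$.*

*(a) If (2.3) holds, then $W$ is exactly a standard Brownian motion, independent of $\mathcal F_0$.*

*(b) If (2.4) also holds, then for every $z>0$,*

$$P\Big\{\max_{k\le n}|S_k-W(A_k)|>CB(\log n+L+z)\Big\}\le e^{-z}, \tag{3.4}$$

*where $C$ depends only on $d$.*

**Remark 1.** Adding $y$ to $W(t)$ for all large $t$ amounts to adding a drift $y$ to $G$ near zero. The usual density for such a drift is exponential in $y$, and its mean depends on the whole law of $y$. A linear factor has mean one under every centered law, but it produces the drift $y-yy^TG+\cdots$. Step (3.2) advances the clock by $a$ and contributes a similar term of opposite sign, with $a\mathbf I$ in place of $yy^T$. The second Bartlett identity makes the two cancel on average. What remains at distance $t$ from an observation is of order $1/t$, and these remainders sum to $\log n$.

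**Remark 2.** The order $\log n$ cannot be improved, even when the law is known. Take $d=1$, $a_j=1$, $B$ fixed, and blocks of length $m=\lfloor(\log n)/(4B^2)\rfloor$. A Brownian increment over a block exceeds $2Bm$ with probability $n^{-1/2+o(1)}$, so with probability tending to one this happens in some block. The increment of $S$ is at most $Bm$. The error of any coupling is then at least $Bm/2$.

**Remark 3.** When $d=1$ we may take $a_j=y_j^2$, as in a sandwich variance estimate. Then $b_j=0$ automatically. Thus every real martingale with increments bounded by $B$ satisfies

$$\max_{k\le n}\Big|S_k-W\Big(\sum_{j\le k}y_j^2\Big)\Big|=O_P(B\log n)$$

for an exact Brownian motion $W$ generated from the observed path. No variance model is needed.

**Example 1.** Suppose that the responses are proportions in $[0,1]$ and that $\mu_0$ stays away from 0 and 1. Take, for instance, $V(\mu)=\phi\mu^2(1-\mu)^2$ with $\phi$ known. Apply $\Pi_B$ to $(e_i,1)$ and let $Z_i=W(i)-W(i-1)$. If $\mu_0$ is the true mean, the $Z_i$ are independent $N(0,1)$ variables, even when $V$ is wrong. If $V$ is right, then (2.2) and (3.4) show that, with probability at least $1-n^{-1}$,

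$$\Big|\sum_iw_i(e_i-Z_i)\Big|\le 2CB\,v(w)\log n\qquad\text{for all }w\in\mathbb R^n.$$

In particular, the weights may involve a data-driven bandwidth. The shape of the response distribution may change arbitrarily from one observation to the next and may depend on earlier responses.

**Example 2.** For bounded vector responses with a specified nonsingular covariance matrix $\mathbf V(\mu_j)$, the same conclusions hold with $y_j=\mathbf V(\mu_j)^{-1/2}(Y_j-\mu_j)$ and $a_j=1$.

### 3.2 Unbounded Case

If the construction may use the conditional laws, boundedness can be replaced by an exponential moment.

**Theorem 2.** *Suppose that (2.3) and (2.4) hold, that $0\le a_j\le B^2$, and that*

$$E_{j-1}\big(|y_j|^2e^{|y_j|/B}\big)\le3E_{j-1}|y_j|^2<\infty,\qquad j=1,\dots,n.$$

*Then an extension of the probability space carries a standard Brownian motion $W$ satisfying (3.4).*

**Remark 4.** For a real martingale one may take $A_k$ to be the predictable quadratic variation, so that $L=0$. For independent, identically distributed, standardized vectors with a finite exponential moment, the conditions hold for large $B$. Theorem 2 therefore contains the Komlós–Major–Tusnády inequality for partial sums, in every fixed dimension.

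When the law is unknown and the responses are unbounded, exactness is impossible. The departure from exactness can, however, be bounded by a Lindeberg sum.

**Theorem 3.** *Let $d=1$.*

*(a) Suppose that a Markov kernel on $\mathbb R^n$ has the same output law for all independent inputs with mean 0 and variance 1. Then the kernel does not depend on its input.*

*(b) Suppose that (2.3) holds and that $a_j=E_{j-1}y_j^2\le B^2/2$. Let $W$ be the output of $\Pi_B$ for the inputs $(y_j1\{|y_j|\le B\},a_j)$, and put*

$$\epsilon=3B^{-2}\sum_jE\big(y_j^21\{|y_j|>B\}\big).$$

*Then the law of $W$ is within $\epsilon$ of Wiener measure in total variation, and (3.4) holds with $L=0$ and right side $e^{-z}+\epsilon$.*

Part (a) is a bounded completeness property of the kind studied by Hoeffding (1977). In part (b), take $a_j=1$. Uniformly exponential tails allow $B$ of order $\log n$ with $\epsilon\le n^{-1}$, giving an error of order $\log^2n$. Uniformly bounded $q$th moments, $q>2$, give $\epsilon\to0$ whenever $B/n^{1/q}\to\infty$.

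## 4. EXACT TESTS OVER LOCATIONS AND BANDWIDTHS

Consider testing a specified curve $\mu_0$. Suppose that the responses lie in a known bounded interval $\mathcal J$. Suppose also that $\mu_0$ takes values in a compact interval $\mathcal I\subseteq\mathcal J$ on which $V$ is positive and Lipschitz. Let $B=\max\{1,|\mathcal J|/\min_{\mathcal I}V^{1/2}\}$, and form $Z=(Z_1,\dots,Z_n)$ as in Example 1.

Let $\mathcal A$ be any nonempty set of unit weight vectors. The case of interest consists of normalized linear combinations of the weights in (2.1), over a range of $x$ and $h$. Define

$$T(u)=\sup_{w\in\mathcal A}|w^Tu|,\qquad \kappa=\sup_{w\in\mathcal A}v(w).$$

Let $Z^*$ denote a standard normal vector, and for $0<\alpha<1$ let $c_\alpha$ be the upper $\alpha$ quantile of $T(Z^*)$. The test rejects when $T(Z)>c_\alpha$.

**Theorem 4.** *(a) If $E(Y_i\mid Y_1,\dots,Y_{i-1})=\mu_0(X_i)$ for all $i$, then the rejection probability is exactly $\alpha$.*

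*(b) There are constants $c,C>0$, depending only on $\mathcal I$, $\mathcal J$ and $V$, with the following property. Let the $Y_i$ be independent, with means $\mu_i\in\mathcal I$ and variances $V(\mu_i)$. Put $\delta_i=Ee_i$ and assume that $\max_i|\delta_i|\le c$. Then, with $\varepsilon=C\kappa(\log n+\sum_i\delta_i^2)$,*

$$P\{T(\delta+Z^*)>c_\alpha+\varepsilon\}-\frac1n\ \le\ P\{T(Z)>c_\alpha\}\ \le\ P\{T(\delta+Z^*)>c_\alpha-\varepsilon\}+\frac1n.$$

**Remark 5.** Suppose that $K$ has compact support and that $K$ and $\rho_0^{1/2}$ have bounded variation. Then $v(w)$ is bounded for the weights in (2.1), uniformly in $x$, $h$ and the design. If the weight vectors have bounded polynomial coefficients and squared norms of order $nh$ before normalization, then $\kappa=O\{(nh_0)^{-1/2}\}$, where $h_0$ is the smallest bandwidth. Local departures at the detection boundary of multiscale tests have $\sum\delta_i^2=O(\log n)$ (Dümbgen and Spokoiny 2001). For these, $\varepsilon\to0$ once $nh_0\gg\log^2n$. Part (a) needs no condition on the design or the bandwidths.

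## 5. DISCUSSION

For bounded responses, a mean and a variance function supply exactly Gaussian residuals. These follow the quasi-scores as closely, in order of magnitude, as any coupling based on the true distribution could follow the partial sums.

Several limitations remain. The residuals are randomized, and each depends on the whole sample, so the method is not sequential. Exactness refers to a specified mean curve and does not extend automatically to a fitted one. With several covariates, Theorem 1(a) applies to independent responses in any order, but (2.2) is informative only for weights that vary little along that order. We have not optimized the constants or studied numerical implementation.

## APPENDIX: PROOFS OF THEOREMS

By scaling we take $B=1$. Until the proof of Theorem 4, constants $C$ and $O(\cdot)$ terms depend only on $d$. Put $s_j=E_{j-1}|y_j|^2$.

**Conditions.**

1. $E_{j-1}y_j=0$ and $0\le a_j\le1$.
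2. $E_{j-1}(|y_j|^2e^{|y_j|})\le3s_j<\infty$.
3. $\sum_jb_j^2/\bar a_j\le L$.

Condition 2 gives $s_j^{3/2}\le E_{j-1}|y_j|^3\le2s_j$. Together with the definition of $b_j$, this yields

$$s_j\le4,\qquad E_{j-1}|y_j|\le2,\qquad s_j\le d(\bar a_j+b_j). \tag{A.1}$$

We first extend the construction to unbounded $y_j$. Let $\mathcal C_0=\{|y|\le1\}$ and $\mathcal C_k=\{2^{k-1}<|y|\le2^k\}$ for $k\ge1$. Put

$$m_{jk}=E_{j-1}(y_j1\{y_j\in\mathcal C_k\}),\qquad c_{jk}=y_j1\{y_j\in\mathcal C_k\}-m_{jk}.$$

Given $G_{j-1}$, let $\sigma_{jk}$ be the smaller of 1 and the first time that $|G_{j-1}|$ reaches $2^{-k-2}$. Define

$$H_j(\tau)=\sum_{k\ge0}c_{jk}^TG_{j-1}(\tau\wedge\sigma_{jk}),\qquad \theta_j(\tau)=\sum_{k\ge0}c_{jk}1\{\tau<\sigma_{jk}\}.$$

Since $|y^TG_{j-1}(\tau\wedge\sigma_{jk})|\le1/4$ for $y\in\mathcal C_k$, we have $|H_j|\le1/2$. Also $|\theta_j|\le|y_j|+2$. Set

$$\tilde G_j(\tau)=G_{j-1}(\tau)-\int_0^\tau\frac{\theta_j(u)}{1+H_j(u)}\,du,\qquad \Lambda_j=\prod_{i\le j}\{1+H_i(1)\},$$

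and obtain $G_j$ from (3.2). If all $|y_j|\le1$, every $m_{jk}$ vanishes and this is the construction of Section 3.1.

Let $\mathbb P$ be the measure with density $\Lambda_n$ with respect to $P\otimes\mathbb W$, where $P$ governs the data.

**Main Theorem.** *Under Conditions 1–3, $\mathbb P$ is a probability measure with marginals $P$ and $\mathbb W$. Under $\mathbb P$, the Brownian motion $W(t)=tG(1/t)$ is independent of $\mathcal F_0$ and satisfies (3.4).*

The proof uses three lemmas. For $t>0$ write

$$\mathcal W_t=\sigma\{G(u):u\le1/t\},\qquad \tau_j=\frac1{\max(t-A_{j-1},1)},\qquad \Lambda_j^t=\prod_{i\le j}\{1+H_i(\tau_i)\}.$$

**Lemma 1.** *(a) For fixed data, $\mathbb Q_j=\Lambda_j\mathbb W$ is a probability measure. Under it, $G_j$ is a Brownian motion for the filtration $\tau\mapsto\mathcal W_{A_j+1/\tau}$. Moreover $E_{\mathbb W}(\Lambda_j\mid\mathcal W_t)=\Lambda_j^t$.*

*(b) For fixed $G$, both $\Lambda_j$ and $\Lambda_j^t$ are $(\mathcal F_j)$-martingales starting at 1.*

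*(c) Under $\mathbb P$, the data have law $P$, and each $G_j$ is a Brownian motion independent of $\mathcal F_j$.*

**Proof.** We prove (a) by induction, the case $j=0$ being clear. Under $\mathbb Q_{j-1}$, the process $H_j(\tau)=\int_0^\tau\theta_j^TdG_{j-1}$ is a martingale bounded by $1/2$ and constant after time 1. Hence $\mathbb Q_j$ is a probability measure. By Girsanov's theorem, $\tilde G_j$ is a $\mathbb Q_j$-Brownian motion for the filtration $\mathcal W_{A_{j-1}+1/\tau}$.

The integral in (3.2) has quadratic variation $\tau'\mathbf I$, where $\tau'=\tau/(1-a_j\tau)$. Also $A_j+1/\tau'=A_{j-1}+1/\tau$. So $G_j$ is a Brownian motion for the stated filtration. Finally, Bayes' formula gives

$$E_{\mathbb W}(\Lambda_j\mid\mathcal W_t)=\Lambda_{j-1}^tE_{\mathbb Q_{j-1}}\{1+H_j(1)\mid\mathcal W_t\}=\Lambda_j^t.$$

For (b), fix $G$. Then $G_{j-1}$, $\sigma_{jk}$ and $\tau_j$ are $\mathcal F_{j-1}$-measurable, while $E_{j-1}c_{jk}=0$.

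For (c), the first claim is (a) with $j=n$. By (b), in integrating a bounded function of $G_j$ over an event in $\mathcal F_j$ we may replace $\Lambda_n$ by $\Lambda_j$. The second claim then follows from (a). ∎

Let $W_j(v)=vG_j(1/v)$, which is a Brownian motion under $\mathbb P$, and define

$$F_j(t)=S_j+W_j(t-A_j),\qquad t\ge A_j.$$

Thus $F_0=W$ and $F_j(A_j)=S_j$. For a given $t$, put

$$\xi_j=\max_{u\le\tau_j}|G_{j-1}(u)|,\qquad \zeta_j^2=\xi_j^2+\tau_j,\qquad I_j=1\{\tau_j\le\tfrac12,\ \xi_j<\tfrac14\}.$$

Let $\Delta_j=F_j(t)-F_{j-1}(t)$ when $I_j=1$, and $\Delta_j=0$ otherwise. For fixed data these quantities are $\mathcal W_t$-measurable. For fixed $G$, the variables $\zeta_j$ and $I_j$ are $\mathcal F_{j-1}$-measurable.

**Lemma 2.** *Suppose that $I_j=1$, and drop the index $j$. Let $N=|y|^2+s+a$ and $\bar G=\tau^{-1}\int_0^\tau G_{j-1}(u)\,du$. Then*

$$|\Delta-(yy^T-a\mathbf I)\bar G|\le C\zeta^2(1+|y|)N, \tag{A.2}$$

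$$|\Delta|\le C\min(\zeta N,\,1+|y|),\qquad |H(\tau)|\le C\zeta(1+|y|). \tag{A.3}$$

**Proof.** Integrating (3.2) by parts and dividing by $\tau'=\tau/(1-a\tau)$ gives

$$\frac{G_j(\tau')}{\tau'}=\frac{\tilde G_j(\tau)}{\tau}-a\int_0^\tau\tilde G_j(u)f(u)\,du,\qquad f(u)=\frac1{\tau'(1-au)^2}.$$

Here $f$ is a probability density on $[0,\tau]$ with $|\tau f(u)-1|\le2\tau$. On this interval $|\tilde G_j-G_{j-1}|\le2\tau(|y|+2)$. Therefore, with $R=y-\theta/(1+H)$,

$$\Delta=\frac1\tau\int_0^\tau R(u)\,du-a\bar G+O\{a\tau(1+|y|)\}. \tag{A.4}$$

Let $u\le\tau$. If $\sigma_k\le u$, then $\xi\ge2^{-k-2}$. This forces $k\ge1$, and every point of $\mathcal C_k$ then has norm greater than $1/(8\xi)$. Hence

$$\sum_{k:\sigma_k\le u}|m_k|\le64\xi^2E_{j-1}|y|^3\le128s\xi^2.$$

Let $k(y)$ be the index of the class containing $y$. Since $\sum_km_k=0$, we get

$$\theta(u)=y1\{u<\sigma_{k(y)}\}+O(s\xi^2),\qquad H(u)=y^TG_{j-1}(u\wedge\sigma_{k(y)})+O(s\xi^3).$$

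This proves the bound on $H$. We next show that

$$R(u)=yy^TG_{j-1}(u)+O\{(|y|^3+s)\xi^2\},\qquad |R(u)|\le C\{\min(|y|,|y|^2\xi)+s\xi^2\}. \tag{A.5}$$

If $|y|\xi\le1/8$, then $u<\sigma_{k(y)}$. So $R=yH/(1+H)+O(s\xi^2)$ and

$$H/(1+H)=y^TG_{j-1}(u)+O(|y|^2\xi^2+s\xi^3),$$

which gives (A.5). If $|y|\xi>1/8$, then (A.5) follows from $|R|\le3|y|+Cs\xi^2$ and $|y|\le8|y|^2\xi\le64|y|^3\xi^2$.

Substituting (A.5) into (A.4), and using $a|y|\le a+|y|^2$ and $s\le4$, gives (A.2) and (A.3). ∎

**Lemma 3.** *Fix $t>0$ and $\ell>0$. With $\mathbb P$-probability at least $1-2de^{-\ell}$,*

$$\Big|\sum_{j\le k}\Delta_j\Big|\le C\Big(\ell+L+\sum_{j\le k}I_ja_j\zeta_j^2\Big)\qquad\text{for all }k\le n.$$

**Proof.** Fix $G$ and a signed coordinate vector $\mathbf e$. Consider a step with $I_j=1$, again dropping the index. Splitting at $|y|=1$ and using Condition 2 gives

$$E_{j-1}\{(1+|y|)N\}+E_{j-1}(N^2e^{|y|/2})\le C(s+\bar a).$$

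Since $\zeta\le1$ and $2b\zeta\le\bar a\zeta^2+b^2/\bar a$, (A.1) gives

$$b\zeta+(s+\bar a)\zeta^2\le C(\bar a\zeta^2+b^2/\bar a).$$

Write $H=H(\tau)$. We bound $E_{j-1}\Delta$ by (A.2) and $E_{j-1}|H\Delta|$ by (A.3), obtaining

$$E_{j-1}\{(1+H)\mathbf e^T\Delta\}\le C_1(\bar a\zeta^2+b^2/\bar a).$$

Set $U=\mathbf e^T\Delta-(2C_1+2)a\zeta^2$. As $1+H\ge1/2$,

$$E_{j-1}\{(1+H)U\}\le-\bar a\zeta^2+C_1b^2/\bar a.$$

By (A.3), $|U|\le C_2\min(\zeta N,1+|y|)$. So for $0<\lambda\le1/(2C_2)$,

$$E_{j-1}\{(1+H)U^2e^{\lambda|U|}\}\le C_3(\bar a\zeta^2+b^2/\bar a).$$

Take $\lambda=\min\{1/(2C_2),1/C_3\}$. From $e^u\le1+u+u^2e^{|u|}$ and $E_{j-1}H=0$ we conclude that

$$E_{j-1}\{(1+H)e^{\lambda U}\}\le\exp(C_4b^2/\bar a).$$

Let $M_k=\sum_{j\le k}I_j(\lambda U_j-C_4b_j^2/\bar a_j)$. We have shown that $\Lambda_k^te^{M_k}$ is a supermartingale for each fixed $G$. Let $\nu$ be the first $k$ with $M_k\ge\ell$. For fixed data, the event $\{\nu\le n\}$ belongs to $\mathcal W_t$. Lemma 1(a), Lemma 1(b) and optional stopping now give

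$$\mathbb P(\nu\le n)=\int E\big(\Lambda_n^t1\{\nu\le n\}\big)\,d\mathbb W=\int E\big(\Lambda_\nu^t1\{\nu\le n\}\big)\,d\mathbb W\le e^{-\ell}.$$

A union bound over the $2d$ choices of $\mathbf e$ completes the proof. ∎

**Proof of the Main Theorem.** By Lemma 1 only (3.4) remains. It suffices to bound the almost surely finite quantity

$$D=\max_{0\le k\le n}\ \sup_{A_k\le t\le2n}|F_k(t)-W(t)|.$$

*Step 1: a good event.* Let $\ell\ge\log n$ and $r_0=50d\ell$. Let $m^*$ be the least integer with $2^{m^*}>2n$. For $0\le m\le m^*$ put

$$\Omega_m(t)=2^{-m/2}\sup\{|W(u)-W(t)|:u\ge0,\ |u-t|\le2^m\}.$$

With probability at least $1-Cn^3e^{-\ell}$, all of the following hold.

- (i) For all $j$ and $v\in\{r_0,n\}$, $\max_{u\le1/v}|G_j(u)|\le(2d\ell/v)^{1/2}$.
- (ii) For all $j$ and $u,u'\in[0,2n]$, $|W_j(u)-W_j(u')|\le C\{\ell(1+|u-u'|)\}^{1/2}$.
- (iii) $\max_k|S_k|\le C\{(n\ell)^{1/2}+\ell\}$.
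- (iv) The conclusion of Lemma 3 holds for $t=1,\dots,2n$.
- (v) $\sum_{m\le m^*}\Omega_m(t)^2\le C\ell$ for $t=1,\dots,2n$.

Items (i) and (ii) follow from Lemma 1(c) and the Gaussian maximal inequality, with a union bound over $j$ and over intervals with integer endpoints. Item (iii) follows from Doob's inequality, since $E_{j-1}\exp(\lambda\mathbf e^Ty_j)\le\exp(6\lambda^2)$ for $0\le\lambda\le1$.

For (v), let $\Omega'_l$ be $2^{-l/2}$ times the sum of the oscillations of $W$ over the components of $\{u\ge0:2^{l-1}\le|u-t|\le2^l\}$. For $l=0$ use $\{u\ge0:|u-t|\le1\}$. These variables are independent and uniformly sub-Gaussian, and

$$\Omega_m\le\sum_{l\le m}2^{(l-m)/2}\Omega'_l.$$

Young's inequality gives $\sum\Omega_m^2\le C\sum(\Omega'_l)^2$. By Chernoff's bound this is at most $C(m^*+\ell)$ with probability at least $1-e^{-\ell}$, and $m^*\le C\ell$.

The rest of the argument is deterministic on this event.

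*Step 2: times well beyond the clock.* Let $r\ge r_0$, and let $t\le2n$ be an integer with $t-A_k\ge r$. By (i), $I_j=1$ for every $j\le k$. Hence $\sum_{j\le k}\Delta_j=F_k(t)-W(t)$. Undoing the time inversion,

$$\xi_j=\sup_{u\ge t}\frac{|F_{j-1}(u)-S_{j-1}|}{u-A_{j-1}}.$$

By (i), the values $u\ge2n$ contribute at most $(2d\ell/n)^{1/2}$. For $u\le2n$, the numerator is at most $|W(u)-W(A_{j-1})|+2D$.

Suppose that $2^i\le t-A_{j-1}<2^{i+1}$, and let $m$ be the least integer exceeding $i$ with $u-t\le2^m$. Then $m\le m^*$, $u-A_{j-1}\ge2^{m-1}$, and $|W(u)-W(A_{j-1})|\le2^{1+m/2}\Omega_m(t)$. Consequently

$$\zeta_j^2\le C\Big\{\frac\ell n+2^{-i}+4^{-i}D^2+\sum_{i<m\le m^*}2^{-m}\Omega_m(t)^2\Big\}.$$

The $a_j$ belonging to a given $i$ sum to at most $2^i+1$. Only values of $i$ with $r/2<2^i\le2n$ occur. Summing and using (v) gives $\sum_{j\le k}a_j\zeta_j^2\le C(\ell+D^2/r)$. So by (iv),

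$$|F_k(t)-W(t)|\le C(\ell+L+D^2/r). \tag{A.6}$$

*Step 3: all times.* Let $t\in[A_k,2n]$. If $r_0\le r\le n$, then (A.6) applies at $t'=\lceil\max(t,A_k+r)\rceil\le2n$. By (ii), moving from $t$ to $t'$ changes $F_k$ and $W$ by at most $C(\ell r)^{1/2}$. If $r>n$, then (ii) and (iii) give $D\le C\{(\ell r)^{1/2}+\ell\}$ directly. Therefore

$$D\le C_5\{\ell+L+(\ell r)^{1/2}+D^2/r\}\qquad\text{for every }r\ge r_0.$$

The good event does not depend on $r$, so we may take $r=\max(r_0,2C_5D)$. Then $D\le D/2+C\{\ell+L+(\ell D)^{1/2}\}$, which implies $D\le C(\ell+L)$. Choosing $\ell=z+C\log n$ proves (3.4). ∎

**Proof of Theorems 1 and 2.** Theorem 2 is the Main Theorem. For Theorem 1, the proof of Lemma 1(a) applies to any deterministic input with $|y_j|\le1$, taking $c_{j0}=y_j$ and $c_{jk}=0$ for $k\ge1$. So (3.3) is always a probability density. Condition 2 holds because $e<3$, and under (2.3) the two constructions coincide. Part (a) is Lemma 1(c) with $j=0$, which does not use Condition 3. Part (b) is the Main Theorem. ∎

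**Proof of Theorem 3.** (a) Let $\varphi$ be a bounded function on $\mathbb R$ with the same integral under every law with mean 0 and variance 1. One such law puts masses $1/8,3/4,1/8$ at $-2,0,2$. Let $l_{-2},l_0,l_2$ be the Lagrange polynomials for these nodes, and fix $y$. For small $\eta>0$, add mass $\eta$ at $y$ and subtract mass $\eta l_i(y)$ at each node $i$. The result is again a law with mean 0 and variance 1. Hence $\varphi(y)=\sum_il_i(y)\varphi(i)$. Thus $\varphi$ is a bounded quadratic, and so it is constant.

Now let $\varphi(y_1,\dots,y_n)$ be the probability that the kernel assigns to a given set. Integrate out $y_2,\dots,y_n$ and apply the preceding argument to $y_1$. Then fix $y_1$ and repeat with $y_2$, and so on. It follows that $\varphi$ is constant.

(b) Let $p_j=B^{-2}E_{j-1}(y_j^21\{|y_j|>B\})$ and $d_j=E_{j-1}(y_j1\{|y_j|>B\})$, so that $|d_j|\le Bp_j$. When $p_j>0$, there is a law on $\{-B,0,B\}$ with mean $d_j/(2p_j)$ and second moment $a_j+B^2/2$.

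Using auxiliary randomness, let $y'_j$ be a draw from this law with probability $2p_j/(1+2p_j)$. Otherwise let $y'_j=y_j1\{|y_j|\le B\}$. Direct calculation shows that $y'_j$ has conditional mean 0 and conditional variance $a_j$. So Theorem 1 applies to $(y'_j,a_j)$ with $L=0$. The original, truncated and modified sequences all agree outside an event of probability at most $3\sum_jEp_j=\epsilon$. Both assertions follow. ∎

**Proof of Theorem 4.** Since $T$ is a nonzero seminorm, $T(Z^*)$ has a continuous distribution. Part (a) therefore follows from Theorem 1(a).

For (b), constants may depend on $\mathcal I$, $\mathcal J$ and $V$. Write $\|u\|_*=\max_k|\sum_{i\le k}u_i|$ and $\ell=\log n+\sum_i\delta_i^2$. We have $e_i=\delta_i+\gamma_ie_i^*$, where $e_i^*$ is the Pearson residual from the true mean and $\gamma_i=1+O(|\delta_i|)$.

Theorem 1 applied to $e^*$ provides a standard normal vector $Z^*$ with $\|e^*-Z^*\|_*\le C\ell$, except with probability $1/(3n)$. Hoeffding's maximal inequality gives $\|e-\delta-e^*\|_*\le C\ell$, with the same exceptional probability.

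To compare $e$ with $Z$, put $u_i=\delta_i(e_i-\delta_i)/\gamma_i^2$. If $c$ is small, then $|u_i|\le1/2$. Define $P'$ by $dP'/dP=\prod_i(1-u_i)$. Under $P'$ the $e_i$ are independent, with mean 0 and variance $1+O(|\delta_i|)$. So (2.4) holds under $P'$ with $L\le C\sum\delta_i^2$. Also

$$E_{P'}(dP/dP')^2=\prod_iE(1-u_i)^{-1}\le\prod_i(1+2Eu_i^2)\le\exp\Big(C\sum_i\delta_i^2\Big).$$

The randomization is the same under $P$ and $P'$. Theorem 1 and the Cauchy–Schwarz inequality therefore give

$$P\{\|e-Z\|_*>C(\ell+z)\}\le\exp(C\ell-z/2).$$

Taking $z$ to be a large multiple of $\ell$ makes this at most $1/(3n)$. Thus $\|Z-\delta-Z^*\|_*\le C\ell$ with probability at least $1-1/n$. On that event (2.2) gives $|T(Z)-T(\delta+Z^*)|\le C\kappa\ell$, which proves (b). ∎

## REFERENCES

Berkes, I., Liu, W., and Wu, W. B. (2014), "Komlós–Major–Tusnády Approximation Under Dependence," *Annals of Probability*, 42, 794–817.

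Cai, T. T., and Zhou, H. H. (2009), "Asymptotic Equivalence and Adaptive Estimation for Robust Nonparametric Regression," *Annals of Statistics*, 37, 3204–3235.

Chatterjee, S. (2012), "A New Approach to Strong Embeddings," *Probability Theory and Related Fields*, 152, 231–264.

Chen, Y., and Eldan, R. (2022), "Localization Schemes: A Framework for Proving Mixing Bounds for Markov Chains," arXiv:2203.04163.

Dümbgen, L., and Spokoiny, V. G. (2001), "Multiscale Testing of Qualitative Hypotheses," *Annals of Statistics*, 29, 124–152.

Dunn, P. K., and Smyth, G. K. (1996), "Randomized Quantile Residuals," *Journal of Computational and Graphical Statistics*, 5, 236–244.

Einmahl, U. (1989), "Extensions of Results of Komlós, Major, and Tusnády to the Multivariate Case," *Journal of Multivariate Analysis*, 28, 20–68.

Fan, J., Heckman, N. E., and Wand, M. P. (1995), "Local Polynomial Kernel Regression for Generalized Linear Models and Quasi-Likelihood Functions," *Journal of the American Statistical Association*, 90, 141–150.

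Gossner, O., and Schlag, K. H. (2013), "Finite-Sample Exact Tests for Linear Regressions With Bounded Dependent Variables," *Journal of Econometrics*, 177, 75–84.

Grama, I., and Nussbaum, M. (1998), "Asymptotic Equivalence for Nonparametric Generalized Linear Models," *Probability Theory and Related Fields*, 111, 167–214.

Hoeffding, W. (1977), "Some Incomplete and Boundedly Complete Families of Distributions," *Annals of Statistics*, 5, 278–291.

Kiefer, J. (1969), "On the Deviations in the Skorokhod–Strassen Approximation Scheme," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 13, 321–332.

Komlós, J., Major, P., and Tusnády, G. (1975, 1976), "An Approximation of Partial Sums of Independent RV's, and the Sample DF," I and II, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 111–131, and 34, 33–58.

Krishnapur, M. (2020), "One Idea and Two Proofs of the KMT Theorems," arXiv:2008.03287.

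Revuz, D., and Yor, M. (1999), *Continuous Martingales and Brownian Motion* (3rd ed.), Berlin: Springer.

Sakhanenko, A. I. (1984), "Rate of Convergence in the Invariance Principle for Variables With Exponential Moments That Are Not Identically Distributed" (in Russian), *Trudy Instituta Matematiki* (Novosibirsk), 3, 4–49.

Shafer, G., and Vovk, V. (2001), *Probability and Finance: It's Only a Game!*, New York: Wiley.

Strassen, V. (1967), "Almost Sure Behavior of Sums of Independent Random Variables and Martingales," in *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 2, Part 1, 315–343.

Wedderburn, R. W. M. (1974), "Quasi-Likelihood Functions, Generalized Linear Models, and the Gauss–Newton Method," *Biometrika*, 61, 439–447.

Ye, H., and Austern, M. (2025), "Computable Bounds for Strong Approximations With Applications," arXiv:2508.03833.

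Zaitsev, A. Yu. (1998), "Multidimensional Version of the Results of Komlós, Major and Tusnády for Vectors With Finite Exponential Moments," *ESAIM: Probability and Statistics*, 2, 41–108.
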